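# Policy Iteration under Time Inconsistency with Nondegenerate Controlled Diffusion: Exponential Convergence for Initial-Time Preferences or One Controlled Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the policy iteration algorithm (PIA) for finite-horizon, entropy-regularized, time-inconsistent control problems in which the action enters the diffusion coefficient. The data are bounded and regular, the action set is compact and satisfies a volume condition, and the diffusion is uniformly nondegenerate. We treat two classes of problems, each in every dimension. In the first, time inconsistency comes from the initial time alone, and the whole diffusion matrix may be controlled. In the second, preferences may also depend on the initial state and nonlinearly on an expectation, and the volatility of one coordinate is controlled. In both classes the PIA converges exponentially to the unique regular equilibrium from every regular initial policy, where "regular" means that the log-density is bounded and Hölder continuous. Values converge uniformly, and policies converge in relative entropy and almost everywhere. No smallness condition is needed. The proof supplies a substitute for policy improvement: every iteration reduces a time-weighted relative entropy to the equilibrium by a fixed factor.

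## 1. Introduction

Howard's policy iteration algorithm (PIA) [8] alternates between evaluating a policy and replacing it with the greedy policy for the value just computed. Under the entropy regularization of Wang et al. [23], the greedy policy is a Gibbs density, and the PIA underlies much of continuous-time reinforcement learning. Its convergence is well understood when only the drift is controlled; see [11, 9, 22, 18].

Control of the diffusion is harder, because the update then depends on the Hessian of the value. Tran et al. [22] treated a small dependence of the covariance on the action, and Ma et al. [18] a one-dimensional stationary problem. More recently, Miao [19] obtained Sobolev convergence for structured covariances. Deng et al. [6] proved convergence, without a rate, for general uniformly nondegenerate ones. The last two proofs start from *policy improvement*: the values increase, so the Bellman residuals must vanish.

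Under time inconsistency one seeks an equilibrium among the agent's successive selves [2, 25], and the values generated by the PIA need not increase. Dai et al. [5] proved local convergence in a mean-variance model. Huang, Yu and Zhang [10] proved global exponential convergence for a general objective with drift control, by showing that the iterates are Cauchy in a classical norm. Later work covers mean field games on short horizons [1] and strongly discounted Markov decision processes [4]. The latter paper also shows that the PIA can cycle on an infinite horizon.

Controlled diffusion, which is the typical situation in portfolio choice and reinsurance, is left open in [10, Section 4.2]. Both existing methods fail there: classical estimates lose derivatives, and there is no monotonicity to replace them. Even the equilibrium equation was long solvable only locally in time [16]. Lü, Ma and Wang [17] have just established its global well-posedness for unregularized problems with initial-time dependence. Their construction solves a fully nonlinear Bellman equation at each step, whereas the PIA solves only linear equations.

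In this paper we prove that the unmodified PIA converges exponentially with controlled diffusion (Theorem 5.1). We assume bounded regular data, uniform nondegeneracy and a volume condition on the compact action set, together with one of the following.

- **(A)** Time inconsistency comes from the initial time alone, as with non-exponential discounting. The whole diffusion matrix may be controlled.
- **(B)** All three sources of time inconsistency in [10] may be present. The action affects the volatility of one coordinate, such as wealth, and its correlations with the others.

The dimension, the horizon, the temperature and the strength of the control are arbitrary. In dimension one, (B) is automatic.

We also identify what does improve along the iteration. If $\pi^*$ is the equilibrium and $\kappa$ is large enough, then
$$\sup_{t,x}\ e^{-\kappa(T-t)}\,\mathbb E^{\pi}_{t,x}\int_t^T \mathrm{KL}(\pi|\pi^*)(s,X_s)\,ds$$
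decreases by a fixed factor at every step. The factor depends on the initial policy only through a bound on its entropy.

The proof has three parts.

1. A step of the PIA from $\pi$ is an ordinary improvement step for a time-consistent problem with a *surrogate reward* $f^\pi$. These rewards are uniformly Hölder continuous, although we have no such bound for the policies. At the equilibrium, this is the equivalent time-consistent problem of Björk et al. [2]. Under (A), the Hölder bound follows the key observation of [17].
2. For a fixed reward, one improvement step closes a fixed fraction of the optimality gap at every point. We derive this from a weak-type bound for the Hessian with respect to the occupation measure of the new policy. The argument combines Caffarelli's approximation method [3] with a decomposition by an obstacle problem, an idea we take from Ouyang et al. [20].
3. The surrogate reward changes from step to step. Measured by the square root of relative entropy, its optimal policy moves by an amount that is linear in the current error and depends only on later times. An exponential time weight absorbs this motion.

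Section 2 formulates the problem and the PIA. Section 3 proves the uniform regularity of the surrogate rewards and the existence of an equilibrium. Section 4 proves the one-step estimate, and Section 5 the main theorem. Section 6 gives two financial examples.

### 1.1. Notation

We write $z=(t,x)$, $\mathbb D=[0,T]\times\mathbb R^d$ and $\mathcal D\varphi=(\varphi_x,\varphi_{xx})$. Cylinders are $Q_\rho(z)=[t,t+\rho^2)\times B_\rho(x)$, with $Q_\rho=Q_\rho(0)$. Affine functions are affine in $x$ and independent of $t$.

The supremum norm is $\|\cdot\|^{(0)}$, and $\|\cdot\|^{(\alpha)}$, $\|\cdot\|^{(2+\alpha)}$ are the parabolic Hölder norms of [15]. They are taken uniformly in the action when it is present. For $0<p<\infty$, set
$$\|g\|_{p,t}:=\sup_{x}\|g\|_{L^p([t,T]\times B_1(x))},\qquad \|g\|_p:=\|g\|_{p,0},\qquad \bar p:=2d+2.$$
For densities $\nu,\nu'$ on the action set, $\langle\nu,\phi\rangle=\int\phi\nu\,da$, $\mathcal H(\nu)=-\langle\nu,\ln\nu\rangle$ and $\mathrm{KL}(\nu|\nu')=\langle\nu,\ln(\nu/\nu')\rangle$. Unless stated otherwise, $C$ denotes a constant that depends only on the data.

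## 2. Problem Formulation

Fix a horizon $T>0$, a temperature $\lambda>0$ and an action set $\mathbb A\subset\mathbb R^\ell$. The state has drift $b(z,a)$ and volatility $\sigma(z,a)$. Put $A=\frac12\sigma\sigma^\top$ and $\mathbf c=(b,A)$, so that $\mathbf c\cdot\mathcal D\varphi=b\cdot\varphi_x+\operatorname{tr}(A\varphi_{xx})$.

Preferences are described by real functions $r(\tau,y,t,x,a)$, $F(\tau,y,x)$ and $G(\tau,y,v)$, a map $h:\mathbb R^d\to\mathbb R^m$, and a discount function $\delta$. Here $(\tau,y)\in\mathbb D$ is the initial time and state.

**Assumption 1.** There is $C_0\ge1$ such that the following hold.

(i) $\mathbb A$ is nonempty and compact, and $|\mathbb A\cap B_\rho(a)|\ge\rho^\ell/C_0$ for $a\in\mathbb A$ and $\rho\le1$.

(ii) $b$ and $A$ are Lipschitz in $(t,x,a)$, with
$$|b|\le C_0,\qquad C_0^{-1}I\le A\le C_0I.\tag{2.1}$$

(iii) $\delta\in C^6([-T,T])$ and $\delta(0)=1$. The functions $r,F,h$ and their derivatives up to order six in all variables except $a$ are bounded and continuous. The same holds for $G$ when $v$ ranges over any bounded set.

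**Assumption 2.** At least one of the following holds.

(A) $r$ and $F$ do not depend on $y$, and $G\equiv0$.

(B) $A^{ij}$ does not depend on $a$ for $i,j\ge2$.

Both assumptions are in force throughout. Condition (B) holds if only the first row of $\sigma$ depends on $a$.

**Definition 2.1 (Regular policy).** The set $\mathcal A$ consists of the Borel functions $\pi:\mathbb D\times\mathbb A\to(0,\infty)$ such that each $\pi(z,\cdot)$ is a density and $\|\ln\pi\|^{(\alpha')}<\infty$ for some $\alpha'\in(0,1)$.

Under $\pi\in\mathcal A$, the state $X$ is the diffusion, unique in law, with generator
$$\mathcal L^\pi\varphi:=\varphi_t+\langle\pi,\mathbf c\rangle\cdot\mathcal D\varphi .$$
Its Green operator is $\mathcal G^\pi g(z):=\mathbb E^\pi_z\int_t^Tg(s,X_s)\,ds$. As in [10], the objective is
$$J^\pi(t,x):=V^{\pi,1}(t,t,x,x)+G\big(t,x,V^{\pi,2}(t,x)\big),$$
where $V^{\pi,2}(t,x):=\mathbb E^\pi_{t,x}[h(X_T)]$ and
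$$V^{\pi,1}(\tau,t,y,x):=\mathbb E^\pi_{t,x}\Big[\int_t^T\big(\langle\pi,r(\tau,y,\cdot)\rangle+\lambda\delta(s-\tau)\mathcal H(\pi)\big)(s,X_s)\,ds+F(\tau,y,X_T)\Big].$$
Any discounting of the running reward is included in $r$.

**Definition 2.2 (Equilibrium policy).** Let $\pi_{t,\epsilon,\pi'}$ follow $\pi'$ before time $t+\epsilon$ and $\pi$ afterwards. A policy $\pi\in\mathcal A$ is an equilibrium if, for all $\pi'\in\mathcal A$ and all $z$ with $t<T$,
$$\limsup_{\epsilon\downarrow0}\epsilon^{-1}\big(J^{\pi_{t,\epsilon,\pi'}}(z)-J^\pi(z)\big)\le0 .$$

### 2.1. The Exploratory Equilibrium HJB Equation

Let $\pi\in\mathcal A$. By Schauder theory, the auxiliary functions are the bounded classical solutions, in the variables $(t,x)$, of
$$\mathcal L^\pi V^{\pi,1}+\langle\pi,r(\tau,y,\cdot)\rangle+\lambda\delta(t-\tau)\mathcal H(\pi)=0,\qquad \mathcal L^\pi V^{\pi,2}=0,\tag{2.2}$$
with terminal values $F$ and $h$. The operator does not involve $(\tau,y)$. Hence the derivatives of $V^{\pi,1}$ in $(\tau,y)$ up to order three solve the differentiated equations. All these functions are bounded in $C^{2+\alpha'}$, uniformly in $(\tau,y)$, with bounds that depend on $\|\ln\pi\|^{(\alpha')}$.

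For bounded $\phi$ on $\mathbb A$, let $\Gamma[\phi]:=e^{\phi/\lambda}/\int e^{\phi/\lambda}da$. Then
$$\langle\nu,\phi\rangle+\lambda\mathcal H(\nu)=\lambda\ln\int e^{\phi/\lambda}da-\lambda\,\mathrm{KL}(\nu|\Gamma[\phi]).\tag{2.3}$$
Put $\bar r(z,a)=r(t,x,t,x,a)$ and
$$\mathcal T\pi:=\Gamma[\mathbf c\cdot Z^\pi+\bar r],\qquad Z^\pi(z):=\mathcal DV^{\pi,1}(t,t,x,x)+G_v(t,x,V^{\pi,2})\cdot\mathcal DV^{\pi,2}(z),$$
where $\mathcal D$ acts on the last argument of $V^{\pi,1}$. Since $Z^\pi$ is bounded and Hölder continuous, $\mathcal T\pi\in\mathcal A$.

By Itô's formula and (2.3), the quotient in Definition 2.2 converges to
$$\langle\pi'-\pi,\mathbf c\cdot Z^\pi+\bar r\rangle+\lambda\mathcal H(\pi')-\lambda\mathcal H(\pi)=\lambda\,\mathrm{KL}(\pi|\mathcal T\pi)-\lambda\,\mathrm{KL}(\pi'|\mathcal T\pi).$$
Thus $\pi$ is an equilibrium if and only if $\pi=\mathcal T\pi$. This condition together with (2.2) is the exploratory equilibrium HJB equation of [10], now with Hessians in the Gibbs density.

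### 2.2. Policy Iteration Algorithm

Starting from $\pi^0\in\mathcal A$, the PIA repeats two steps.

1. **Policy evaluation:** solve (2.2) with $\pi=\pi^n$.
2. **Policy update:** set $\pi^{n+1}=\mathcal T\pi^n$.

To analyze it, define $Y^\pi=(Y_0^\pi,Y_1^\pi,Y_2^\pi)$ by
$$\begin{aligned}
Y_0^\pi&=V^{\pi,1}_\tau+G_\tau,\qquad Y_1^\pi=V^{\pi,1}_y+G_y,\\
Y_2^\pi&=V^{\pi,1}_{yy}+G_{yy}+2\operatorname{Sym}\big(V^{\pi,1}_{xy}+G_{yv}V^{\pi,2}_x\big)+(V^{\pi,2}_x)^\top G_{vv}V^{\pi,2}_x .
\end{aligned}\tag{2.4}$$
Here $V^{\pi,1}$ is evaluated at $(t,t,x,x)$ and $G$ at $(t,x,V^{\pi,2}(z))$. For any triple $Y$ of this shape, put
$$f_Y:=\bar r-Y_0-\mathbf c\cdot(Y_1,Y_2).$$
The *surrogate reward* of $\pi$ is $f^\pi:=f_{Y^\pi}$.

For a reward $f(z,a)$, let $v_f^\pi$ solve
$$\mathcal L^\pi v+\langle\pi,f\rangle+\lambda\mathcal H(\pi)=0,\qquad v(T,x)=J_T(x):=F(T,x,x)+G(T,x,h(x)).$$
The chain rule gives $\mathcal DJ^\pi=Z^\pi+(Y_1^\pi,Y_2^\pi)$ and $J_t^\pi=V_t^{\pi,1}+G_v\cdot V_t^{\pi,2}+Y_0^\pi$. Hence, by (2.2),
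$$J^\pi=v^\pi_{f^\pi},\qquad \mathcal T\pi=\Gamma[\mathbf c\cdot\mathcal DJ^\pi+f^\pi].\tag{2.5}$$
So $\mathcal T\pi$ is the usual improvement of $\pi$ in the time-consistent problem with reward $f^\pi$.

## 3. A Uniform Regularity Result

**Proposition 3.1.** Under Assumptions 1 and 2, there is $\alpha\in(0,1)$ such that the following hold.

(i) For every $L$ there is $M$ such that $|\mathcal H(\pi^0)|\le L$ implies
$$\|\mathcal H(\pi^n)\|_{\bar p}+\|f^{\pi^n}\|^{(\alpha)}\le M\qquad\text{for all }n\ge0.$$

(ii) An equilibrium $\pi^*\in\mathcal A$ exists.

### 3.1. Known Estimates and Three Lemmas

Call a linear operator $\mathcal L\varphi=\varphi_t+b\cdot\varphi_x+\operatorname{tr}(A\varphi_{xx})$ *admissible* if its coefficients are Borel and satisfy (2.1). This class is preserved when a cylinder of radius at most one is rescaled to $Q_1$.

In probabilistic statements the coefficients are also Hölder continuous, but no constant depends on their Hölder norm. We write $\mathcal G$ for the Green operator, and $\mathcal G_Q$ for that of the process stopped on leaving $Q$. Coefficients are extended constantly in time outside $[0,T]$. Sources, and solutions that vanish at $T$, are extended by zero after $T$.

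We use the following results, in which $\alpha_0,p_0\in(0,1)$ and $q\ge1$ depend only on $d$ and $C_0$.

**(E1) Aleksandrov–Krylov estimate [12].** For $\varphi\in W^{1,2}_{d+1}(Q_1)$, $\sup\varphi$ exceeds the supremum over the parabolic boundary by at most $C\|(\mathcal L\varphi)^-\|_{L^{d+1}(Q_1)}$. Also, $\mathcal G_{Q_1}|g|\le C\|g\|_{L^{d+1}(Q_1)}$ and $\mathcal G|g|(t,x)\le C\|g\|_{d+1,t}$.

**(E2) Krylov–Safonov and Lin–Krylov estimates [12, 13, 14].** For $\rho<1$,
$$\|\varphi\|^{(\alpha_0)}_{Q_\rho}+\|\mathcal D\varphi\|_{L^{p_0}(Q_\rho)}\le C_\rho\big(\|\varphi\|^{(0)}_{Q_1}+\|\mathcal L\varphi\|_{L^{d+1}(Q_1)}\big).$$
For bounded solutions on $\mathbb D$, subtracting the terminal value and using (E1) gives
$$\|\varphi\|^{(\alpha_0)}+\|\mathcal D\varphi\|_{p_0}\le C\big(\|\varphi(T,\cdot)\|_{C^2}+\|\mathcal L\varphi\|_{d+1}\big).\tag{3.1}$$

**(E3) Lower bound for occupation times [13, 14].** Let $S\subset[1,2)\times B_1$ be Borel. Started at time $0$ in $B_{1/2}$, the diffusion spends expected time at least $|S|^q/C$ in $S$ before leaving $[0,2)\times B_1$.

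**(E4) Evans–Krylov–Safonov theory [12, 14, 24].** Let $\Phi_0$ be concave on symmetric matrices, with $\Phi_0(0)=0$ and gradient between $C_0^{-1}I$ and $C_0I$. A viscosity solution of $\psi_t+\Phi_0(\psi_{xx})=0$ in $Q_1$ with $|\psi|\le1$ satisfies $\|\psi\|_{Q_{3/4}}^{(2+\alpha_0)}\le C$.

Moreover, if $\alpha\le\alpha_0$ and $\|f\|^{(\alpha)}\le M$, the convex equation
$$u_t+\lambda\ln\int_{\mathbb A}e^{(\mathbf c\cdot\mathcal Du+f)/\lambda}da=0,\qquad u(T,\cdot)=J_T,\tag{3.2}$$
has a unique solution $u_f\in C^{2+\alpha}$, and $\|u_f\|^{(2+\alpha)}\le C(M)$.

Write $\pi_f:=\Gamma[\mathbf c\cdot\mathcal Du_f+f]$ for the optimal policy of the reward $f$. Then $\|\ln\pi_f\|^{(\alpha)}\le C(M)$, and (2.3) gives
$$u_f-v_f^\pi=\lambda\,\mathcal G^\pi\mathrm{KL}(\pi|\pi_f),\qquad\pi\in\mathcal A.\tag{3.3}$$

**Lemma 3.2.** Let $\nu$ be a positive density, let $\phi$ be bounded, and let $\nu'$ be the density proportional to $\nu e^\phi$. Then:

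(a) $\mathrm{KL}(\nu'|\nu)\le\frac12\sup|\phi|^2$;

(b) $\nu'/\nu\le C(1+\operatorname{Lip}\phi)^\ell/\inf\nu$;

(c) $\big|\sqrt{\mathrm{KL}(\mu|\nu)}-\sqrt{\mathrm{KL}(\mu|\nu')}\big|\le\sup|\ln(\nu'/\nu)|$ whenever $\mathrm{KL}(\mu|\nu)<\infty$.

*Proof.* For (a), $\mathrm{KL}(\nu'|\nu)=\int_0^1s\operatorname{Var}_{\nu_s}(\phi)\,ds$ with $\nu_s\propto\nu e^{s\phi}$. For (b), restrict the normalizing integral to the ball of radius $1/(1+\operatorname{Lip}\phi)$ around the action in question.

For (c), let $\Delta=\sup|\ln(\nu'/\nu)|$. Pinsker's inequality and (a) give
$$\mathrm{KL}(\mu|\nu)=\mathrm{KL}(\mu|\nu')+\Big\langle\mu-\nu',\ln\frac{\nu'}\nu\Big\rangle+\mathrm{KL}(\nu'|\nu)\le\Big(\sqrt{\mathrm{KL}(\mu|\nu')}+\frac\Delta{\sqrt2}\Big)^2 .$$
Exchange $\nu$ and $\nu'$ for the other direction. ∎

**Lemma 3.3.** If $0<\vartheta<1$ and $S\subset Q_1\cap\{t\ge\vartheta\}$ is Borel, then
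$$\mathcal G_{Q_2}1_S(0)\ge e^{-C/\vartheta}|S|^q.$$
In particular, if $S\subset Q_1$ and $|S|\ge\eta>0$, then $\mathcal G_{Q_2}1_S(0)\ge c(\eta)>0$.

*Proof.* Let $\rho=\sqrt\vartheta/4$. By a covering argument, $S$ fills a fraction at least $|S|/C$ of some $Q_\rho(s,y)$ with $(s,y)\in Q_1$ and $s\ge\vartheta$.

Split $[0,s-\rho^2]$ into $n=\lceil64/\vartheta\rceil$ intervals of length $\varrho^2$. Then $|y|/n\le\varrho\le\rho/2$. By the standard Krylov–Safonov barrier, during one interval the process moves from $B_\varrho(jy/n)$ to $B_\varrho((j+1)y/n)$, without leaving $B_2$, with probability at least $1/C$. It therefore reaches $B_{\rho/2}(y)$ at time $s-\rho^2$ with probability at least $e^{-C/\vartheta}$. Now apply (E3) at scale $\rho$.

For the last claim, take $\vartheta=\eta/(2|B_1|)$ and discard the part of $S$ before time $\vartheta$. ∎

**Lemma 3.4.** Assume (B). There is $\alpha_1\in(0,1)$ such that, for all $\pi\in\mathcal A$ and bounded Borel $g$, the function $\varphi=\mathcal G^\pi g$ satisfies:

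(i) $\|\varphi_x\|^{(\alpha_1)}\le C\|g\|^{(0)}$;

(ii) $\|\varphi_x\|_{p,t}\le C_p\sup_{[t,T]\times\mathbb R^d}(\mathcal G^\pi g^2)^{1/2}$ for every $p<\infty$.

*Proof.* Write $\mathcal L=\mathcal L^\pi$, and let $b,A$ denote its coefficients.

**Step 1: A local estimate.** We pass to divergence form by differentiating in $x_1$, a device that is classical when $d=1$. For a function $\varphi$ on $Q_1$, let $\Lambda$ bound $|\varphi|+|\varphi_x|+|\mathcal L\varphi|$. Summing over $i,j\ge2$, for which $A^{ij}$ is Lipschitz,
$$\varphi_t+A^{11}\varphi_{11}+2A^{1j}\varphi_{1j}+\partial_i(A^{ij}\varphi_j)=g_0,\qquad|g_0|\le C\Lambda .$$
Thus $\psi=\varphi_1$ is a weak solution of
$$\psi_t+\partial_1(A^{11}\psi_1+2A^{1j}\psi_j)+\partial_i(A^{ij}\psi_j)=\partial_1g_0-\partial_i\big((\partial_1A^{ij})\varphi_j\big).$$
The coefficient matrix has symmetric part $A$. The De Giorgi–Nash estimate [15] gives an interior $C^{\alpha_1}$ bound $C\Lambda$ for $\psi$. By Caccioppoli's inequality, the mean of $|\psi_x|$ over interior cylinders of radius $\rho$ is at most $C\Lambda\rho^{\alpha_1-1}$.

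The same bound therefore holds for the means of $|g_1|$, where
$$\varphi_t+\varphi_{11}+A^{ij}\varphi_{ij}=g_1 .$$
This operator has Lipschitz coefficients, so its fundamental solution obeys the Gaussian derivative bounds of [15]. Split the potential of $g_1$ into dyadic shells around a point. Shells within distance $\rho$ contribute $C\Lambda\rho^{1+\alpha_1}$ to $\varphi$ and $C\Lambda\rho^{\alpha_1}$ to $\varphi_x$. The others contribute $C\Lambda\rho^{\alpha_1-1}$ to $\varphi_t$ and $\varphi_{xx}$.

This gives an interior $C^{1+\alpha_1}$ bound $C\Lambda$. It holds at every smaller scale, so interpolation of interior seminorms removes $|\varphi_x|$ from $\Lambda$. With the infimum taken over affine $P$, we obtain
$$\|\varphi_x\|^{(\alpha_1)}_{Q_{1/2}}+\sup_{\rho\le1/2}\rho^{-1-\alpha_1}\inf_P\|\varphi-P\|^{(0)}_{Q_\rho}\le C\big(\|\varphi\|^{(0)}_{Q_1}+\|\mathcal L\varphi\|^{(0)}_{Q_1}\big).\tag{3.4}$$
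This proves (i).

**Step 2: Affine approximation.** For (ii), normalize the supremum on the right to be $1$. Fix $z$ with time at least $t$. For $\rho\le1$, let $P_\rho$ be a best uniform affine approximation of $\varphi$ on $Q_\rho(z)$, with error $\omega(\rho)$.

The Cauchy–Schwarz inequality gives $|\varphi|\le\sqrt T$ and $\mathcal G_{Q_\rho(z)}|g|\le\rho$. The first bound implies $|\nabla P_\rho|\le C/\rho$. Apply (3.4) to $\varphi-P_\rho-\mathcal G_{Q_\rho(z)}g$, whose image under $\mathcal L$ is $-b\cdot\nabla P_\rho$. For $\epsilon\le1/2$ we get
$$\omega(\epsilon\rho)\le C\epsilon^{1+\alpha_1}\omega(\rho)+C\rho .$$
Fixing $\epsilon$ with $C\epsilon^{\alpha_1}\le1/2$ and iterating gives $\omega(\rho)\le C\rho$. Itô's formula for $(\varphi-P_\rho)^2$ then yields
$$\mathcal G_{Q_\rho(z)}|\varphi_x-\nabla P_\rho|^2(z)\le C\rho^2 .$$

**Step 3: Integrability.** By Chebyshev's inequality and Lemma 3.3, for every $\eta>0$ there is $\Lambda$ with the following property. Each parabolic cube $I\subset[t,\infty)\times\mathbb R^d$ of side $\rho\le1/(2\sqrt d)$ carries a vector $\zeta_I$ such that $|\zeta_I|\le C/\rho$ and $|\varphi_x-\zeta_I|\le\Lambda$ outside a fraction $\eta$ of $I$.

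We conclude as in the John–Strömberg lemma [21]. For small $\eta$, the vectors of a dyadic cube and its parent differ by at most $2\Lambda$. The maximal dyadic $I'\subset I$ with $|\zeta_{I'}-\zeta_I|>2\Lambda$ cover at most a fraction $\eta/(1-\eta)\le1/2$ of $I$. They satisfy $|\zeta_{I'}-\zeta_I|\le4\Lambda$, and outside them $|\varphi_x-\zeta_I|\le3\Lambda$.

Repeating the argument inside each $I'$ shows that $|\varphi_x-\zeta_I|>4n\Lambda$ on at most a fraction $2^{-n}$ of $I$. Cubes of a fixed size now give (ii). ∎

### 3.2. Proof of Proposition 3.1

Let $\alpha=\alpha_0$ under (A), and $\alpha=\min(\alpha_0,\alpha_1)$ otherwise.

**Step 1: Entropy controls the surrogate reward.** We claim that
$$\|Y^\pi\|^{(\alpha)}\le C\big(1+\|\mathcal H(\pi)\|_{\bar p}\big),\qquad\pi\in\mathcal A.\tag{3.5}$$
By (3.1), the $(\tau,y)$-derivatives of $V^{\pi,1}$ up to order three satisfy this bound as functions of $(t,x)$, and $\|V^{\pi,2}\|^{(\alpha)}\le C$. The derivatives of order at most two are then also Lipschitz in $(\tau,y)$, so their restrictions to the diagonal satisfy the bound. This proves (3.5) under (A).

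Under (B), it remains to treat $V^{\pi,1}_{xy}$ and $V_x^{\pi,2}$. The entropy does not appear in the equations for $V^{\pi,2}$, $V_y^{\pi,1}$, $V_{y\tau}^{\pi,1}$ and $V_{yy}^{\pi,1}$. After subtracting terminal values, Lemma 3.4(i) bounds their $x$-gradients in $C^\alpha$ by $C$. This gives (3.5).

**Step 2: The new entropy grows logarithmically.** As in [6], we combine a logarithmic entropy bound with the $L^{p_0}$ Hessian estimate. Suppose that $\varphi$ is a bounded classical function with $\varphi(T,\cdot)=J_T$, and that $\|\mathcal L\varphi\|_{d+1}+\|Y\|^{(0)}\le\Lambda$ for some admissible $\mathcal L$. Let $\nu=\Gamma[\mathbf c\cdot\mathcal D\varphi+f_Y]$. By Lemma 3.2(b),
$$|\mathcal H(\nu)|\le C\ln(2+\Lambda)+C\ln\Big(1+\frac{|\mathcal D\varphi|}{2+\Lambda}\Big).$$
Since $(\ln(1+s))^{\bar p}\le Cs^{p_0}$, estimate (3.1) gives
$$\|\mathcal H(\nu)\|_{\bar p}\le C\ln(2+\Lambda).\tag{3.6}$$
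Take $\varphi=J^\pi$ and $Y=Y^\pi$. By (2.5) and (3.5),
$$\|\mathcal H(\mathcal T\pi)\|_{\bar p}\le C\ln\big(2+\|\mathcal H(\pi)\|_{\bar p}\big).$$
Together with (3.5), this proves (i).

**Step 3: Existence.** Let $\|Y\|^{(\alpha)}\le M$. Linearizing (3.2) between $0$ and $\mathcal Du_{f_Y}$ gives an admissible $\mathcal L$ with $|\mathcal Lu_{f_Y}|\le C(1+M)$. By (3.6) and (3.5),
$$\|Y^{\pi_{f_Y}}\|^{(\alpha)}\le C\ln(2+M).$$
For large $M$, the map $Y\mapsto Y^{\pi_{f_Y}}$ therefore preserves the ball $\{\|Y\|^{(\alpha)}\le M\}$. This ball is convex and compact for locally uniform convergence.

The map is continuous in that topology. Indeed, on the ball, $u_{f_Y}$, the auxiliary functions and their $(\tau,y)$-derivatives are uniformly bounded in $C^{2+\alpha}$. The Arzelà–Ascoli theorem and uniqueness for (3.2) and (2.2) identify their limits.

Schauder's theorem gives a fixed point $Y^*$. Put $f^*=f_{Y^*}$ and $\pi^*=\pi_{f^*}$. Then $f^{\pi^*}=f^*$, so (2.5) and (3.3) give $J^{\pi^*}=u_{f^*}$ and $\mathcal T\pi^*=\pi^*$. ∎

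## 4. A One-Step Estimate for a Fixed Reward

Because the surrogate reward changes at every step, asymptotic convergence for a fixed reward would not suffice. We need a gain in a single step that is uniform over all policies.

**Proposition 4.1.** Under Assumption 1, for every $M$ there is $\theta_0<1$ with the following property. If $\|f\|^{(\alpha)}\le M$, $\pi\in\mathcal A$ and $\pi^+=\Gamma[\mathbf c\cdot\mathcal Dv_f^\pi+f]$, then
$$\mathcal G^{\pi^+}\mathrm{KL}(\pi^+|\pi_f)\le\theta_0\,\mathcal G^\pi\mathrm{KL}(\pi|\pi_f)\qquad\text{on }\mathbb D .$$

In this section constants may depend on $M$. Put $\mathcal L=\mathcal L^{\pi^+}$, $\mathcal G=\mathcal G^{\pi^+}$ and
$$w=u_f-v_f^\pi\ge0,\qquad k=\lambda\,\mathrm{KL}(\pi^+|\pi_f),\qquad R=\lambda\,\mathrm{KL}(\pi|\pi^+),$$
$$\Phi(z,\xi)=-\lambda\ln\big\langle\pi_f(z),e^{-\mathbf c(z,\cdot)\cdot\xi/\lambda}\big\rangle,\qquad E_\gamma=\{|\mathcal Dw|\ge\gamma\}.$$
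Since $\pi^+\propto\pi_fe^{-\mathbf c\cdot\mathcal Dw/\lambda}$, every density $\nu$ satisfies
$$\langle\nu,\mathbf c\rangle\cdot\mathcal Dw+\lambda\,\mathrm{KL}(\nu|\pi_f)=\Phi(z,\mathcal Dw)+\lambda\,\mathrm{KL}(\nu|\pi^+).$$
Taking $\nu=\pi$ and using (3.3), and then taking $\nu=\pi^+$, we obtain
$$w_t+\Phi(z,\mathcal Dw)=-R,\qquad \mathcal Lw=-k-R.\tag{4.1}$$
In particular $w=\mathcal G(k+R)$, and the claim of the proposition is $\mathcal Gk\le\theta_0w$. By Lemma 3.2,
$$k\le C\min\big\{|\mathcal Dw|^2,\ \ln(1+|\mathcal Dw|)\big\}.\tag{4.2}$$

The function $\Phi$ is concave in $\xi$, vanishes at $\xi=0$, and has a gradient satisfying (2.1). Moreover,
$$|\Phi(z',\xi)-\Phi(z,\xi)|\le C\rho^\alpha|\xi|\qquad\text{for }z'\in Q_\rho(z),\ \rho\le1.\tag{4.3}$$
The contribution of $\mathbf c$ to (4.3) is clear, as is that of $\pi_f$ when $|\xi|\ge1$. For $|\xi|<1$, note that $\pi_f(z')-\pi_f(z)$ has integral zero and $e^{-\mathbf c\cdot\xi/\lambda}=1+O(|\xi|)$.

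### 4.1. A Distributional Inequality for the Hessian

The first lemma truncates the source in (4.1) without changing $w$ outside a set of controlled occupation time.

**Lemma 4.2.** For each $\gamma>0$ there is $w_\gamma\in\bigcap_{p<\infty}W^{1,2}_{p,\mathrm{loc}}(\mathbb D)$ with $0\le w_\gamma\le w$ and $|\mathcal Lw_\gamma|\le\gamma$, such that the relatively open set $\Omega_\gamma=\{w_\gamma<w\}$ satisfies
$$\gamma\,\mathcal G1_{\Omega_\gamma}\le\min\big\{w,\ 2\mathcal GR+2\mathcal G(k-\gamma/2)^+\big\}.\tag{4.4}$$
The derivatives of $w_\gamma$ and $w$ agree almost everywhere outside $\Omega_\gamma$.

*Proof.* The obstacle problem
$$\min\{-\mathcal LU-(k+R-\gamma),\ U\}=0,\qquad U(T,\cdot)=0,$$
has Hölder continuous data. It therefore has a bounded solution in $W^{1,2}_{p,\mathrm{loc}}(\mathbb D)$ for all $p<\infty$ [7]. Put $w_\gamma=w-U$.

The derivatives of $U$ vanish almost everywhere on $\{U=0\}$, so $k+R\le\gamma$ almost everywhere there. Hence $-\mathcal Lw_\gamma$ equals $\gamma$ on $\Omega_\gamma$ and lies in $[0,\gamma]$ elsewhere. In particular, $w_\gamma\ge0$.

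Finally, $0\le U=\mathcal G\big((k+R-\gamma)1_{\Omega_\gamma}\big)$ gives $\gamma\mathcal G1_{\Omega_\gamma}\le\mathcal G\big((k+R)1_{\Omega_\gamma}\big)\le w$. The second bound follows from $k\le\gamma/2+(k-\gamma/2)^+$. ∎

The second lemma is a form of Caffarelli's approximation lemma [3, 24].

**Lemma 4.3.** There is $N_0$ such that for every $\eta>0$ there is $\eta_0>0$ with the following property. Let $v\in W^{1,2}_{d+1}(Q_1)$ satisfy $|v|\le1$ and $v_t+\Psi(z,\mathcal Dv)=0$. Suppose that $\Psi$ is measurable in $z$ and $C^1$ in $\xi=(\xi_1,\xi_2)$, with gradient satisfying (2.1). Suppose also that
$$|\Psi(z,\xi)-\Phi_0(\xi_2)|\le\beta(z)(1+|\xi|),\qquad\|\beta\|_{L^{d+1}(Q_1)}\le\eta_0,$$
for some $\Phi_0$ as in (E4). Then there is $\psi$ such that, on $Q_{1/2}$,
$$\|\psi\|^{(2+\alpha_0)}\le N_0,\qquad|\psi_t|\le N_0|\psi_{xx}|,\qquad|v-\psi|\le\eta,$$
and $|\mathcal D(v-\psi)|\le\eta$ outside a set of measure at most $\eta$.

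*Proof.* Otherwise take counterexamples with $\|\beta_j\|_{L^{d+1}}\to0$. By (E2), along a subsequence $v_j\to\psi$ and $\Phi_{0,j}\to\Phi_0$ locally uniformly. For every $\phi\in C^{1,2}$, the mean value theorem gives admissible operators $\mathcal L_j$ with
$$\mathcal L_j(v_j-\phi)=-\phi_t-\Psi_j(z,\mathcal D\phi)\longrightarrow-\phi_t-\Phi_0(\phi_{xx})\quad\text{in }L^{d+1}_{\rm loc}.$$
Applying (E1) near a strict extremum of $\psi-\phi$ shows that $\psi$ is a viscosity solution of $\psi_t+\Phi_0(\psi_{xx})=0$. Then (E4) gives the bounds on $\psi$.

Now take $\phi=\psi$. By (E2), $\mathcal D(v_j-\psi)\to0$ in $L^{p_0}(Q_{1/2})$, which is a contradiction. ∎

**Lemma 4.4.** There is $N>1$ such that, for all $\epsilon>0$, $K\ge1$ and $\gamma>0$,
$$\mathcal G1_{E_{N\gamma}}\le\epsilon\,\mathcal G1_{E_{\gamma/N}}+e^{C_\epsilon K}\,\mathcal G1_{\Omega_{K\gamma}}+\frac{C_{\epsilon,K}}\gamma\,\mathcal G(R+w).\tag{4.5}$$
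The constants do not depend on $\gamma$ or $\pi$.

*Proof.* We choose $N$ independently of $\epsilon$ and $K$, then a small $\eta$ depending on $\epsilon$, and then a small $\eta_1\le\eta$ depending on $\eta$. Put
$$\rho_0=\eta_1^{1/\alpha},\qquad\vartheta=\eta_1/K,\qquad v=w_{K\gamma}/\gamma,\qquad S=\Omega_{K\gamma}\cup\{R>\eta_1\gamma\}.$$
Then $|\mathcal Lv|\le K$. Since $v\le w/\gamma$ and $1_{\{R>\eta_1\gamma\}}\le R/(\eta_1\gamma)$, it suffices to prove $\mathcal Gg\le0$ for
$$g:=1_{E_{N\gamma}}-\epsilon1_{E_{\gamma/N}}-e^{C_\epsilon K}1_S-C_{\epsilon,K}\,v .$$

**Step 1: Reduction to a local statement.** We will show that
$$\text{for each }z\text{ there is }\rho>0\text{ with }\mathcal G_{Q_\rho(z)}g(z)\le0.\tag{4.6}$$
To see that this suffices, let $\chi=e^{-Ct}(1+|x|^2)^{1/2}$, with $C$ so large that $\mathcal L\chi<0$. The function $\mathcal Gg$ is bounded and continuous, and vanishes for $t\ge T$. If it were positive somewhere, then for small $s>0$ the function $\mathcal Gg-s\chi$ would attain a positive maximum at some $z$. By (4.6) and the strong Markov property, its expected value on exit from $Q_\rho(z)$ would be strictly larger, which is impossible.

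Since $E_{N\gamma}$ is closed and $\Omega_{K\gamma}$ is open, a small cylinder proves (4.6) unless $z\in E_{N\gamma}\setminus\Omega_{K\gamma}$. Fix such a point $z=(t,x)$. Then $t<T$, because $\mathcal Dw(T,\cdot)=0$.

**Step 2: Choice of a scale.** Suppose first that $v>\rho_0^2$ somewhere in $Q_{2\rho_0}(z)$. By (3.1), $\|v\|^{(\alpha_0)}\le CK$. Hence $v>\rho_0^2/2$ on a subset of this cylinder of measure at least $c(\rho_0,K)$. Lemma 3.3 gives (4.6) with $\rho=4\rho_0$, provided $C_{\epsilon,K}$ is large.

We may thus assume $v\le\rho_0^2$ on $Q_{2\rho_0}(z)$. Let $\rho_j=32^{-j}\rho_0$. Call $j$ *flat* if $|v-P_j|\le\rho_j^2$ on $Q_{2\rho_j}(z)$ for some affine $P_j$. The index $0$ is flat with $P_0=0$. For consecutive flat indices, $|\nabla P_{j+1}-\nabla P_j|\le C\rho_j$.

Suppose that all indices are flat. Then there is $\zeta$ with $|\zeta|\le C\rho_0$ such that
$$|v(s,y)-v(z)-\zeta\cdot(y-x)|\le C(s-t+|y-x|^2)\quad\text{on }Q_{2\rho_0}(z).$$
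The classical function $w/\gamma$ lies above $v$ and touches it at $z$. Therefore, at $z$,
$$|w_x|\le C\gamma,\qquad w_t\ge-C\gamma,\qquad w_{xx}\ge-C\gamma I.$$
Together with $\mathcal Lw(z)\le0$, this gives $|\mathcal Dw(z)|\le C\gamma$, which is impossible if $N>C$.

So there is a first index $j+1$ that is not flat. Put $\rho=\rho_j$ and $\zeta=\nabla P_j$, so that $|\zeta|\le C\rho_0$. Rescale by
$$\tilde v(s,y)=\rho^{-2}(v-P_j)(t+\rho^2s,\ x+\rho y),$$
and use tildes for rescaled sets and operators. Then
$$|\tilde v|\le1\ \text{ and }\ |\tilde{\mathcal L}\tilde v|\le CK\ \text{ on }Q_2,\qquad\inf_P\|\tilde v-P\|^{(0)}_{Q_{1/16}}\ge32^{-2}.\tag{4.7}$$
Write $Q'_s=Q_s(\vartheta,0)$ for the cylinders shifted forward by $\vartheta$.

**Step 3: The case $|\tilde S\cap Q_1'|>\vartheta^{d+1}$.** By Lemma 3.3, the expected time in $\tilde S$ before leaving $Q_4$ is at least $e^{-C/\vartheta}\vartheta^{(d+1)q}$. This exceeds $16e^{-C_\epsilon K}$ for a suitable $C_\epsilon$. The total time in $Q_4$ is at most $16$, so (4.6) holds with radius $4\rho$.

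**Step 4: The case $|\tilde S\cap Q_1'|\le\vartheta^{d+1}$.** Let $z'$ denote the original point corresponding to $(s,y)$. By (4.1), $\tilde v_s+\Psi(\cdot,\mathcal D\tilde v)=0$ almost everywhere, where
$$\Psi=\begin{cases}\gamma^{-1}\Phi\big(z',\gamma(\zeta+\rho\xi_1,\xi_2)\big)+R(z')/\gamma&\text{outside }\tilde S,\\[2pt] \langle\pi^+,\mathbf c\rangle(z')\cdot(\rho\xi_1,\xi_2)-\tilde{\mathcal L}\tilde v&\text{on }\tilde S.\end{cases}$$
Take $\Phi_0(\xi_2)=\gamma^{-1}\Phi(z,(0,\gamma\xi_2))$. By (4.3) and (4.7), the hypothesis of Lemma 4.3 holds on $Q_1'$ with $\beta=C(\eta_1+K1_{\tilde S})$. The $L^{d+1}$ norm of $\beta$ is at most $C\eta_1$. For small $\eta_1$, the lemma provides an approximation $\psi$ on $Q'_{1/2}$.

*Upper bound for $E_{N\gamma}$.* Outside $\tilde S$ we have $\mathcal Dw=\gamma(\zeta+\rho\tilde v_y,\tilde v_{yy})$ almost everywhere. If $N$ is large in terms of $N_0$, it follows that $|\tilde E_{N\gamma}\cap Q_{1/2}|\le C\eta$. Here we have included the layer $\{s<\vartheta\}$ in the exceptional set. By (E1),
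$$\tilde{\mathcal G}_{Q_{1/2}}1_{\tilde E_{N\gamma}}(0)\le C\eta^{1/(d+1)}.\tag{4.8}$$

*Lower bound for $E_{\gamma/N}$.* Let $\Lambda=\sup_{Q'_{1/8}}|\psi_{yy}|$. Since $|\psi_s|\le N_0|\psi_{yy}|$, there is an affine $P$, with coefficients bounded by $N_0$, such that $|\tilde v-P|\le\eta+C\Lambda$ on $Q'_{1/8}$.

From a point of $[0,\vartheta]\times B_{1/16}$, apply Itô's formula to $\tilde v-P$ up to time $\vartheta$ or the exit from $B_{1/8}$. An exit has probability at most $C\vartheta$, and the source contributes at most $CK\vartheta=C\eta_1$. Thus $|\tilde v-P|\le C(\eta+\Lambda)$ on all of $Q_{1/16}$.

By (4.7), $\Lambda\ge c_1>0$ when $\eta$ is small. The Hölder bound on $\psi_{yy}$ then gives $|\psi_{yy}|\ge c_1/2$ on a subset of $Q'_{1/8}\subset Q_{1/4}$ of measure $c_2>0$. If $N\ge4/c_1$ and $\eta$ is small, we obtain $|\tilde E_{\gamma/N}\cap Q_{1/4}|\ge c_2/2$. By Lemma 3.3,
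$$\tilde{\mathcal G}_{Q_{1/2}}1_{\tilde E_{\gamma/N}}(0)\ge c_3>0.\tag{4.9}$$

The constants $c_1,c_2,c_3$ do not depend on $\eta$ or $K$. Choose $\eta$ with $C\eta^{1/(d+1)}\le\epsilon c_3$. Then (4.8) and (4.9) give (4.6) with radius $\rho/2$. ∎

### 4.2. Proof of Proposition 4.1

**Step 1: A weak-type bound.** Since $w(s,X_s)$ is a nonnegative supermartingale under $\pi^+$, we have $\mathcal Gw\le Tw$. Also $\mathcal GR\le w$.

Fix $z$ and put $\omega(\gamma)=\gamma\,\mathcal G1_{E_\gamma}(z)$. This function is bounded because $\mathcal Dw$ is. By (4.4) and (4.5) with $K=1$ and $\epsilon=1/(2N^2)$,
$$\omega(N\gamma)\le\tfrac12\omega(\gamma/N)+Cw(z).$$
Taking the supremum over $\gamma$ gives
$$\mathcal G1_{E_\gamma}\le Cw/\gamma\qquad\text{for all }\gamma>0.\tag{4.10}$$

**Step 2: Proof that $w\le C\,\mathcal G(R+w)$.** Suppose that no constant works for all $f$, $\pi$ and $z$. Then there are $(f_j,\pi_j,z_j)$ with $w_j(z_j)>0$ for which the measures
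$$\mu_j(S):=\mathcal G_j1_S(z_j)/w_j(z_j)$$
satisfy $\int(R_j+w_j)\,d\mu_j\to0$. By (4.1), this forces $\int k_j\,d\mu_j\to1$. Define
$$\mu_E(\gamma)=\limsup_j\mu_j(E_{\gamma,j}),\qquad\mu_\Omega(\gamma)=\limsup_j\mu_j(\Omega_{\gamma,j}).$$
By (4.10), $\mu_E(\gamma)\le C/\gamma$. By (4.5),
$$\mu_E(N\gamma)\le\epsilon\,\mu_E(\gamma/N)+e^{C_\epsilon K}\mu_\Omega(K\gamma).\tag{4.11}$$
By (4.2), (4.4) and the reverse Fatou lemma, with domination supplied by (4.10),
$$\mu_\Omega(\gamma)\le\frac2\gamma\int_{\gamma/2}^\infty\mu_E\big(e^{s/C}-1\big)\,ds.\tag{4.12}$$

We now use these two inequalities in turn. First, (4.12) shows that $\mu_\Omega$ decays exponentially at infinity.

Next, fix an integer $n$, and take $K=1$ and $\epsilon=\frac12N^{-2n}$ in (4.11). For $\gamma\ge1$,
$$(N\gamma)^n\mu_E(N\gamma)\le\tfrac12(\gamma/N)^n\mu_E(\gamma/N)+C_n .$$
So $\mu_E$ decays faster than every power. By (4.12) again, $\mu_\Omega$ decays faster than every exponential.

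Now let $K\to\infty$ in (4.11), and then $\epsilon\to0$. We obtain $\mu_E\equiv0$.

By (4.2), $\mu_j(k_j>s)\to0$ for every $s>0$. By (4.2) and (4.10), it is bounded by the integrable function $C\min\{s^{-1/2},(e^{s/C}-1)^{-1}\}$. Dominated convergence gives $\int k_j\,d\mu_j\to0$, a contradiction.

**Step 3: Conclusion.** The supermartingale property gives $\mathcal G^n(\mathcal GR)\le\frac{T^n}{n!}\mathcal GR$, and likewise for $w$. Iterating Step 2 therefore yields $w\le Ce^{CT}\mathcal GR$. Hence
$$\mathcal Gk=w-\mathcal GR\le\big(1-e^{-CT}/C\big)\,w.\qquad∎$$

## 5. Convergence of the PIA

Let $\pi^*$, $f^*$ and $Y^*$ be as in the proof of Proposition 3.1. Define
$$\mathcal K^\pi:=\mathcal G^\pi\mathrm{KL}(\pi|\pi^*),\qquad\mathcal E_\kappa(\pi):=\sup_{(t,x)\in\mathbb D}e^{-\kappa(T-t)}\mathcal K^\pi(t,x).$$

**Theorem 5.1.** Let Assumptions 1 and 2 hold. Then $\pi^*$ is the only equilibrium in $\mathcal A$. Moreover, for every $L>0$ there are $\kappa,C>0$ and $\theta\in(0,1)$, depending only on $L$ and the data, such that the following hold whenever $\pi^0\in\mathcal A$ and $|\mathcal H(\pi^0)|\le L$.

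(i) For all $n\ge0$,
$$\mathcal E_\kappa(\pi^{n+1})\le\theta\,\mathcal E_\kappa(\pi^n).$$

(ii) For all $n\ge0$,
$$\|V^{\pi^n,1}-V^{\pi^*,1}\|^{(0)}+\|V^{\pi^n,2}-V^{\pi^*,2}\|^{(0)}+\|\mathrm{KL}(\pi^n|\pi^*)\|_{d+1}\le C\theta^n .$$

(iii) For almost every $z\in\mathbb D$, $\ \sup_{a}|\pi^n(z,a)-\pi^*(z,a)|=O(\theta^n)$.

Every regular policy has bounded entropy, so the theorem covers all $\pi^0\in\mathcal A$.

From now on constants may depend on $L$. Set
$$D^\pi(t):=\sup_{[t,T]\times\mathbb R^d}\sqrt{\mathcal K^\pi},$$
with $D^\pi(t)=0$ for $t>T$. Since $\mathrm{KL}(\pi|\pi^*)\le|\mathcal H(\pi)|+C$, Proposition 3.1 and (E1) give $D^{\pi^n}\le C$. The next lemma shows that $D^\pi$ controls the surrogate reward linearly.

**Lemma 5.2.** Let $\pi$ be any iterate. Then $|V^{\pi,i}-V^{\pi^*,i}|\le CD^\pi(t)$ at time $t$, for $i=1,2$, and
$$\|Y^\pi-Y^*\|_{p,t}\le C_pD^\pi(t)\qquad\text{for every }p<\infty .$$

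*Proof.* Let $\varphi^\pi$ be a component of $V^{\pi,2}$, or a $(\tau,y)$-derivative of $V^{\pi,1}$ of order at most two. It solves
$$\mathcal L^\pi\varphi^\pi+\langle\pi,g_1\rangle+g_2\mathcal H(\pi)=0,$$
where $g_1$ and $g_2$ are bounded and independent of $\pi$. Hence $\varphi^\pi-\varphi^{\pi^*}=\mathcal G^\pi g$ with
$$g=\big\langle\pi-\pi^*,\ \mathbf c\cdot\mathcal D\varphi^{\pi^*}+g_1-g_2\ln\pi^*\big\rangle-g_2\,\mathrm{KL}(\pi|\pi^*).$$
Only derivatives of the equilibrium functions occur here, and they are bounded. The Pinsker and Cauchy–Schwarz inequalities give
$$|\varphi^\pi-\varphi^{\pi^*}|\le C\big(D^\pi(t)+D^\pi(t)^2\big)\le CD^\pi(t).$$
This proves the first claim, and the second under (A).

Under (B), we must also estimate $V_x^{\pi,2}$ and $V_{xy}^{\pi,1}$. For $V^{\pi,2}$, $V_y^{\pi,1}$, $V_{y\tau}^{\pi,1}$ and $V_{yy}^{\pi,1}$ we have $g_2=0$, so $g^2\le C\,\mathrm{KL}(\pi|\pi^*)$. Lemma 3.4(ii) gives
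$$\|\varphi_x^\pi-\varphi_x^{\pi^*}\|_{p,t}\le C_pD^\pi(t),$$
uniformly in $(\tau,y)$.

To pass to the diagonal, let $W=V_{xy}^{\pi,1}-V_{xy}^{\pi^*,1}$ and $p>d+1$. For $x\in B_1(x_0)$, the Sobolev embedding in $(\tau,y)$ gives
$$|W(s,s,x,x)|^p\le C\int_{[0,T]\times B_1(x_0)}\big(|W|^p+|W_\tau|^p+|W_y|^p\big)(\tau,s,y,x)\,d\tau\,dy .$$
Integrating in $(s,x)$ gives the required bound for $W$. The remaining terms of (2.4) are locally Lipschitz functions of $V^{\pi,2}$ and $V^{\pi,2}_x$, which are uniformly bounded by Lemma 3.4(i). ∎

### 5.1. Proof of Theorem 5.1

Let $\pi=\pi^n$ and $\pi^+=\pi^{n+1}$. Let $\bar\pi=\pi_{f^\pi}$ be the optimal policy for the current surrogate reward, and put
$$\Delta(z):=\sup_a|\ln\bar\pi(z,a)-\ln\pi^*(z,a)|.$$

**Step 1: Estimate the distance from $\bar\pi$ to $\pi^*$.** Subtracting the two equations (3.2), we find that $\phi=u_{f^\pi}-u_{f^*}$ solves
$$\mathcal L^{\hat\pi}\phi+\langle\hat\pi,f^\pi-f^*\rangle=0,\qquad\phi(T,\cdot)=0.$$
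Here $\hat\pi$ is the average over $s\in[0,1]$ of the densities proportional to $\bar\pi^s(\pi^*)^{1-s}$.

By Proposition 3.1 and (E4), the coefficients of $\mathcal L^{\hat\pi}$ are Hölder continuous uniformly in $n$. Thus (E1) and the local $W^{1,2}_{\bar p}$ estimate [15] give $\|\mathcal D\phi\|_{\bar p,t}\le C\|Y^\pi-Y^*\|_{\bar p,t}$.

Also $\Delta\le C(|\mathcal D\phi|+|Y^\pi-Y^*|)$. Split $[t,T]$ at $t+\epsilon$, apply Hölder's inequality on the first part, and use Lemma 5.2 with exponents $2\bar p$ and $\bar p$. For every $\epsilon>0$,
$$\|\Delta\|_{\bar p,t}\le C\epsilon^{1/(2\bar p)}D^\pi(t)+CD^\pi(t+\epsilon).\tag{5.1}$$

**Step 2: Prove the contraction.** By Lemma 3.2(c), Minkowski's inequality and (E1), every $\pi'\in\mathcal A$ satisfies
$$\Big|\sqrt{\mathcal G^{\pi'}\mathrm{KL}(\pi'|\pi^*)}-\sqrt{\mathcal G^{\pi'}\mathrm{KL}(\pi'|\bar\pi)}\Big|\le\sqrt{\mathcal G^{\pi'}\Delta^2}\le C\|\Delta\|_{\bar p,t}$$
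on $[t,T]\times\mathbb R^d$. By (2.5), Proposition 4.1 applies to $\pi$ and $\pi^+$ with $f=f^\pi$, and its constant $\theta_0$ does not depend on $n$. Using the last display for $\pi'=\pi^+$ and for $\pi'=\pi$, we obtain
$$D^{\pi^+}(t)\le\sqrt{\theta_0}\,D^\pi(t)+C\|\Delta\|_{\bar p,t}.$$

Now insert (5.1) and use $D^\pi(t)^2\le e^{\kappa(T-t)}\mathcal E_\kappa(\pi)$. This yields
$$\sqrt{\mathcal E_\kappa(\pi^+)}\le\Big(\sqrt{\theta_0}+C\epsilon^{1/(2\bar p)}+Ce^{-\kappa\epsilon/2}\Big)\sqrt{\mathcal E_\kappa(\pi)} .$$
Choose $\epsilon$ small and then $\kappa$ large, so that the factor is less than one. This proves (i).

Any equilibrium $\pi\in\mathcal A$ is a fixed point of $\mathcal T$. Starting the PIA from it, (i) gives $\mathcal E_\kappa(\pi)=0$. By continuity, $\mathrm{KL}(\pi|\pi^*)\equiv0$, which proves uniqueness.

**Step 3: Deduce (ii) and (iii).** By (i), $D^{\pi^n}(0)\le C\theta^{n/2}$. Lemma 5.2 then gives exponential convergence of the values.

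Let $S_n=\{\mathrm{KL}(\pi^n|\pi^*)>\theta^{n/2}\}$. The expected time spent in $S_n$ under $\pi^n$ is at most $C\theta^{n/2}$. By the Markov property, this remains true for processes started at negative times. Hence (E3) gives $\|1_{S_n}\|_1\le C\theta^{n/(2q)}$.

Since $\|\mathrm{KL}(\pi^n|\pi^*)\|_{\bar p}\le C$, Hölder's inequality yields
$$\|\mathrm{KL}(\pi^n|\pi^*)\|_{d+1}\le C\theta^{n/2}+C\|1_{S_n}\|_1^{1/\bar p}.$$
After increasing $\theta<1$, this proves (ii).

Finally, (2.3) and (2.5) give
$$\mathcal L^{\pi^n}(J^{\pi^n}-J^{\pi^*})=\lambda\,\mathrm{KL}(\pi^n|\pi^*)-\langle\pi^n,f^{\pi^n}-f^*\rangle.\tag{5.2}$$
By (ii), Lemma 5.2 and (3.1), $\|\mathcal D(J^{\pi^n}-J^{\pi^*})\|_{p_0}$ decays exponentially. By (2.5),
$$\Delta_n:=\sup_a|\ln(\pi^{n+1}/\pi^*)|\le C|\mathcal D(J^{\pi^n}-J^{\pi^*})|+C|Y^{\pi^n}-Y^*|,$$
so $\|\Delta_n\|_{p_0}$ decays exponentially as well. After increasing $\theta<1$ once more, $\sum_n(\theta^{-n}\Delta_n)^{p_0}$ is locally integrable. It is therefore finite almost everywhere, which proves (iii). ∎

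### 5.2. Discussions

**Remark 5.3 (Why entropy replaces value).** By (5.2),
$$J^{\pi}-J^{\pi^*}=-\lambda\mathcal K^\pi+\mathcal G^\pi\langle\pi,f^\pi-f^*\rangle .$$
If the surrogate reward does not depend on $\pi$, the last term vanishes and $\lambda\mathcal K^\pi$ is the optimality gap. In general, the last term has no sign and can be of first order in $\pi-\pi^*$, whereas $\mathcal K^\pi$ is of second order. The decrease of $\mathcal E_\kappa$ therefore need not be visible in the values.

**Remark 5.4 (Comparison with [10]).** The loss of derivatives described in [10] does not arise here, because we never need a uniform Hölder bound on $\pi^n$. Uniform classical estimates are applied only to the optimal policies $\pi_f$ and to mixtures built from them. These policies serve the proof and are not computed by the algorithm.

The price is a weaker mode of convergence. For uncontrolled diffusion, [10] obtains uniform convergence of policies and Hessians, with an explicit rate and less regular data. We do not claim such uniform convergence, and our $\theta$ is not explicit.

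**Remark 5.5 (The role of Assumption 2).** This assumption is used only in (3.5) and Lemma 5.2, to control $V^{\pi,1}_{xy}$ and $V_x^{\pi,2}$. If preferences depend on the initial state or nonlinearly on an expectation, and two or more volatilities are controlled, the Krylov–Safonov estimate does not bound these gradients. We make no claim in that case.

## 6. Two Financial Examples

**Reinsurance of several lines under non-exponential discounting.** An insurer retains a proportion $a_i\in[\underline a,1]$ of line $i$, where $0<\underline a<1$. The surpluses follow
$$dX^i=(\mu_ia_i-\nu_i)\,dt+\sigma_ia_i\,dW^i,\qquad i=1,\dots,d,$$
with $\sigma_i>0$ and a nonsingular correlation matrix. Running and terminal utilities are smooth, bounded with bounded derivatives, and discounted by an arbitrary smooth $\delta$. All $d$ volatilities are controlled, and Theorem 5.1 applies through (A).

**Mean-variance investment with a stochastic factor.** An investor holds an amount $a\in[0,\bar a]$ in a stock and bears background risk. Wealth $X^1$ and the factor $X^2$ follow
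$$\begin{aligned}
dX^1&=a\,\mu(X^2)\,dt+a\,\varsigma(X^2)\,dW^1+\sigma_0\,dW^0,\\
dX^2&=\nu(X^2)\,dt+\varrho\,dW^1+\sqrt{1-\varrho^2}\,dW^2,
\end{aligned}$$
with independent Brownian motions, $\sigma_0>0$ and $|\varrho|<1$. Apart from the entropy term, the objective is
$$\mathbb E_{t,x}[h(X_T)]-\tfrac12\gamma(x)\operatorname{Var}_{t,x}[h(X_T)].$$
Suppose that $\mu$, $\varsigma$, $\nu$, the payoff $h$ and the risk aversion $\gamma$ are smooth and bounded, with bounded derivatives. The objective corresponds to $F=h(x)-\frac12\gamma(y)h(x)^2$ and $G=\frac12\gamma(y)v^2$. The action changes $A^{11}$ and $A^{12}$ but not $A^{22}$, so Theorem 5.1 applies through (B). No linear-quadratic structure is required, and the initial policy need not be close to the equilibrium.
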